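# Two spectral conjugate gradient methods beyond Lipschitz gradients, and when their gradient norms tend to zero

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Ghanbari et al. stated that their spectral HS and spectral HS-CD methods, with an Armijo-type line search, satisfy $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz. We add a restart for directions that fail a descent test, which is shown to be necessary, and strengthen this theorem, keeping the bounded level set. The HS method converges for every $C^1$ function. The HS-CD method converges for every function that is locally a difference of differentiable convex functions, with no prescribed modulus of continuity for the gradient. For the HS method we also prove $\lim\|g_k\|=0$ under a curvature condition that holds for all $C^2$ functions and all convex $C^1$ functions. For $C^2$ functions $\sum\|g_k\|^2<\infty$, and for analytic functions its iterates converge. Two counterexamples show that the HS-CD method can fail on a $C^1$ function, and that its lower limit need not be a limit on a $C^\infty$ function.

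**KEYWORDS:** unconstrained optimization, inexact line search, non-Lipschitz gradient, difference of convex functions

## INTRODUCTION

Objectives such as $\ell_p$ regression with $1<p<2$ are differentiable, but their gradients are not Lipschitz continuous. This paper examines how much smoothness two spectral conjugate gradient methods need, and when their gradient norms tend to zero along the whole sequence.

We consider
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is continuously differentiable with gradient $g$. With $g_k=g(x_k)$ and $d_1=-g_1$, a spectral conjugate gradient method [2] takes the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}.\tag{2}$$
Writing $y_k=g_k-g_{k-1}$, the Hestenes–Stiefel (HS) [3] and conjugate descent (CD) [4] coefficients are
$$\beta_k^{\rm HS}=\frac{g_k^{\rm T}y_k}{y_k^{\rm T}d_{k-1}},\qquad \beta_k^{\rm CD}=-\frac{\|g_k\|^2}{g_{k-1}^{\rm T}d_{k-1}}.\tag{3}$$
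Ghanbari et al. [1] built two methods from these coefficients. Their main theorem asserts that both satisfy
$$\liminf_{k\to\infty}\|g_k\|=0\tag{4}$$
if the level set is bounded and $g$ is Lipschitz near it. Zhang et al. [5] had obtained (4) under the same assumptions for a modified Fletcher–Reeves (MFR) method. These analyses, like those of Dai and Yuan [6] and Gilbert and Nocedal [7], rest on a Zoutendijk-type condition derived from the Lipschitz bound.

The stronger guarantees known to us come from controlling the step or the direction. Grippo and Lucidi [8] obtained $\lim\|g_k\|=0$ for the Polak–Ribière method with trial steps proportional to $|g_k^{\rm T}d_k|/\|d_k\|^2$. Li et al. [9] dispensed with Lipschitz continuity by truncating $\beta_k$ so that an angle condition holds. The complexity bounds in [10–12] assume a Lipschitz gradient and use restart tests that control the length or angle of $d_k$. The methods of [1] have no such control.

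Assuming a bounded level set, and adding only a descent test, we prove the following.

- Relation (4) holds for the HS method on every $C^1$ function, and for the HS-CD method on every local difference of differentiable convex functions (Theorem 1). Both classes strictly contain the class treated in [1].
- Under a curvature condition satisfied by $C^2$ functions and by convex functions, the HS method gives $\lim\|g_k\|=0$. If the gradient is also Lipschitz, only $O(\epsilon^{-2})$ iterates have $\|g_k\|>\epsilon$ (Theorem 2).
- Under the assumptions of [1] alone, the HS method with a sufficient descent test reaches $\|g_k\|<\epsilon$ in $O(\epsilon^{-2})$ iterations (Theorem 3).
- For the HS-CD method, $C^1$ is not enough for (4), and $C^\infty$ is not enough for the full limit (Theorems 4 and 5).

The main tool is Lemma 3. While the gradient stays away from zero, it bounds the deterioration of the search direction by the distance travelled, for arbitrary step-sizes. Dai [13] found a different line-search-free property of the Dai–Yuan method. Our proof is modelled on the theorems of Liberman and Usov on the total curvature of geodesics on convex surfaces (see [14]).

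The next section gives the algorithms and lemmas. The convergence theorems follow, and then the counterexamples.

## ALGORITHMS AND LEMMAS

We use four assumptions, of which the first two are those of [1].

**Assumption 1:** the set $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded.

**Assumption 2:** $g$ is Lipschitz with constant $L$ in a neighbourhood of $\Omega$.

**Assumption 3:** each $x\in\Omega$ with $g(x)\ne0$ lies in an open ball on which $f=p-q$, with $p$ and $q$ convex and differentiable.

**Assumption 4:** there are $R>0$ and $0\le\mu<\delta_2$, where $\delta_2$ is the line search parameter below, such that
$$f(x')\ge f(x)+g(x)^{\rm T}(x'-x)-\mu\|x'-x\|^2$$
whenever $x,x'\in\Omega$, $\|x'-x\|\le R$ and $g(x)^{\rm T}(x'-x)<0<g(x')^{\rm T}(x'-x)$.

Assumption 2 implies Assumption 3, with $q=L\|x\|^2/2$. Assumption 3 also covers all differentiable convex functions, all functions that are smooth relative to a differentiable convex kernel on $\mathbb R^n$ [15], and linear combinations of these. It therefore implies no Hölder condition.

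Put $b_k=-g_k^{\rm T}d_k$ and $r_k=g_k^{\rm T}d_{k-1}/b_{k-1}$. The methods of [1] use three kinds of step in (2):
$$\theta_k=1+r_k,\quad \beta_k=\beta_k^{\rm HS}=\frac{g_k^{\rm T}y_k}{(1+r_k)b_{k-1}};\tag{5}$$
$$\theta_k=1-r_k,\quad\beta_k=0;\tag{6}$$
$$\theta_k=1+r_k,\quad\beta_k=\beta_k^{\rm CD}=\frac{\|g_k\|^2}{b_{k-1}}.\tag{7}$$

**Algorithm 1 (Spectral HS)**

Step 1: Fix $\delta_1,\rho\in(0,1)$, $\delta_2>0$, $\kappa\in[0,1)$ and $x_1$. Set $k=1$.

Step 2: Stop if $g_k=0$. Take $d_1=-g_1$. For $k\ge2$, use (5) if $r_k>0$ and (6) otherwise. If the resulting direction has $g_k^{\rm T}d_k\ge-\kappa\|g_k\|^2$, restart with $\theta_k=1$, $\beta_k=0$.

Step 3: Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$f(x_k+\alpha d_k)\le f(x_k)+\delta_1\alpha g_k^{\rm T}d_k-\delta_2\alpha^2\|d_k\|^2.\tag{8}$$

Step 4: Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 2.

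**Algorithm 2 (Spectral HS-CD)** is obtained by using (7) in place of (6).

**Remark 1** The restart is our only addition. For $\kappa=0$ it leaves unchanged every run of [1] that consists of descent directions. It cannot be omitted, because the descent claim in Theorem 1 of [1] is false. Take $\delta_1=\delta_2=1/10$, $x_1=0$ and
$$f(x)=\frac16\,x^{\rm T}\begin{pmatrix}4&\sqrt5\\ \sqrt5&3\end{pmatrix}x-(1,0)\,x .$$
Both methods of [1] accept $\alpha_1=\alpha_2=1$ and give
$$g_2=\tfrac13(1,\sqrt5),\quad d_2=\left(\tfrac{11}{36},-\tfrac{4\sqrt5}9\right),\quad g_3=\left(0,-\tfrac{\sqrt5}{108}\right),\quad r_3=\tfrac{20}{621}.$$
Then $g_3^{\rm T}d_3=\left(\frac{740}{641}-\frac{641}{621}\right)\|g_3\|^2>0$. Since $f$ is convex, no $\alpha>0$ satisfies (8).

With the restart, $b_k>0$ and $b_k\ge\kappa\|g_k\|^2$, so Step 3 terminates. We assume throughout that the algorithms do not stop. Define
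$$\ell_k=\|x_{k+1}-x_k\|,\quad v_k=\frac{d_k}{\|d_k\|},\quad z_k=-g_k^{\rm T}v_k,\quad w_k=\frac1{z_k},\quad u_k=\frac{d_k}{b_k}=w_kv_k,\quad c_k=\frac{\beta_kb_{k-1}}{b_k}.$$
Under Assumption 1, let $\Delta=f(x_1)-\min f$. Summing (8) gives
$$\sum_k(\delta_1\ell_kz_k+\delta_2\ell_k^2)\le\Delta.\tag{9}$$
Thus $\ell_k\to0$, and $y_k\to0$ because $g$ is uniformly continuous on $\Omega$.

The identity in the next lemma is a form of the recursion of Dai and Yuan [6].

**Lemma 1** *Any iteration (2) with all $b_k>0$ satisfies*
$$w_k^2=c_k^2\left(w_{k-1}^2-\frac{r_k^2}{\|g_k\|^2}\right)+\frac1{\|g_k\|^2},\qquad w_k\le|c_k|w_{k-1}+\frac1{\|g_k\|}.\tag{10}$$
*In Algorithms 1 and 2, step (7) has $c_k=1$ and $b_k=\|g_k\|^2$, and every other step has $|c_k|\le\|g_k\|\|y_k\|/b_k$. If $\|y_k\|\le\|g_k\|$, then no restart occurs and $b_k\ge\|g_k\|^2$.*

*Proof*: By (2), $u_k=c_ku_{k-1}-(\theta_k/b_k)g_k$. Hence the projection of $u_k$ onto $g_k^\perp$ is $c_k$ times that of $u_{k-1}$. Together with $g_k^{\rm T}u_k=-1$ and $g_k^{\rm T}u_{k-1}=r_k$, this gives (10).

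The claim for (7) follows by substitution. Step (6) has $c_k=0$ and $b_k\ge\|g_k\|^2$, as does a restart. For (5),
$$c_k=\frac{g_k^{\rm T}y_k}{(1+r_k)b_k},\qquad b_k=(1+r_k)\|g_k\|^2-\frac{r_k}{1+r_k}\,g_k^{\rm T}y_k .$$
Since $r_k>0$, the remaining claims follow. □

**Lemma 2** *Let Assumption 1 hold, and consider either algorithm.*

*(a) For each $\epsilon>0$, $z_k\to0$ along the indices with $\|g_k\|\ge\epsilon$, if there are infinitely many.*

*(b) Under Assumption 2, $\ell_k\ge\min\{\|d_k\|,\sigma z_k\}$, where $\sigma=\rho(1-\delta_1)/(L/2+\delta_2)$.*

*Proof*: (a) For large such $k$, Lemma 1 gives $b_k\ge\epsilon^2$. The choice $\alpha_k=1$ would reduce $f$ by at least $\delta_1\epsilon^2$, so it occurs only finitely often. Otherwise the step of length $t=\ell_k/\rho$ was rejected, and the mean value theorem gives
$$(1-\delta_1)z_k<\delta_2t+\max_{0\le s\le t}\|g(x_k+sv_k)-g_k\|\to0 .$$

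(b) Let $\bar t=\sigma z_k/\rho$. Let $t^*\in(0,\bar t\,]$ be maximal such that the segment $[x_k,x_k+t^*v_k]$ lies in $\Omega$. For $0<t\le t^*$,
$$f(x_k+tv_k)-f(x_k)\le-tz_k+\tfrac L2t^2\le-\delta_1tz_k-\delta_2t^2<0.$$
Hence $t^*=\bar t$, and all steps of length at most $\bar t$ satisfy (8). □

**Lemma 3** *Let Assumptions 1 and 3 hold. Consider any iteration (2) in $\Omega$ with $\alpha_k>0$ and $b_k>0$. Suppose that, for some $\epsilon>0$ and $\bar c\in[0,1)$,*
$$\|g_k\|\ge\epsilon,\qquad-\bar c\le c_k\le1\qquad(k\ge k_0).$$
*Then there is a constant $C$ such that*
$$w_N\le C\Big(1+\sum_{k<N}\ell_k\Big)\qquad(N\ge k_0).\tag{11}$$

*Proof*: Differentiable convex functions have continuous gradients, and the set $\{x\in\Omega:\|g(x)\|\ge\epsilon\}$ is compact. So there is $R_0>0$ with the following property. On each open ball of radius $R_0$ centred in this set, $f=p-q$ with $p,q$ convex, and each of $\nabla p,\nabla q$ varies by at most $\epsilon/24$.

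*One step.* Put $a_k=y_k^{\rm T}v_{k-1}$, so that $1+r_k=w_{k-1}a_k$. From (10), $|c_k|\le1$ and $1-r_k^2\le2(1+r_k)$, we obtain $w_k^2\le w_{k-1}^2+2w_{k-1}|a_k|/\epsilon^2$. Therefore
$$w_k\le w_{k-1}+|a_k|/\epsilon^2\qquad(k>k_0).\tag{12}$$

*One block.* Call the indices $m,\dots,m'$, with $m\ge k_0$, a block if $\|x_k-x_m\|<R_0$ and $w_k\ge4/\epsilon$ for all of them, and $c_k\ge0$ for $m<k\le m'$. We claim that
$$w_{m'}\le w_m+\frac1{4\epsilon}.\tag{13}$$
With sums over $m<k\le m'$, let
$$A=\sum|a_k|,\qquad T=\sum\|v_k-v_{k-1}\|.$$
We bound each of these in terms of the other.

By (12), $z_{k-1}-z_k=z_{k-1}z_k(w_k-w_{k-1})\le|a_k|$. Hence
$$|z_k-z_{k-1}|\le z_k-z_{k-1}+2|a_k|.$$
The components of $v_{k-1}$ and $v_k$ along $g_k/\|g_k\|$ are
$$s=\frac{a_k-z_{k-1}}{\|g_k\|},\qquad s'=-\frac{z_k}{\|g_k\|}.$$
Both lie in $[-\frac12,\frac12]$, because $|a_k|\le\epsilon/12$ and $z_{k-1},z_k\le\epsilon/4$. Since $c_k\ge0$, the projections of $v_{k-1}$ and $v_k$ onto $g_k^\perp$ point in the same direction. Their lengths are $\sqrt{1-s^2}$ and $\sqrt{1-s'^2}$. Consequently
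$$\|v_k-v_{k-1}\|\le2|s-s'|\le\frac2\epsilon\big(3|a_k|+z_k-z_{k-1}\big),$$
and summation gives
$$T\le\frac{6A}\epsilon+\frac12.\tag{14}$$

For the reverse bound, use the decomposition on the ball centred at $x_m$, and set $M_k=\nabla(p+q)(x_k)-\nabla(p+q)(x_m)$. Then $M_m=0$ and $\|M_k\|\le\epsilon/12$. The increments of $\nabla p$ and $\nabla q$ from $x_{k-1}$ to $x_k$ have nonnegative inner products with $v_{k-1}$, and $a_k$ is the difference of these two numbers. So $|a_k|\le(M_k-M_{k-1})^{\rm T}v_{k-1}$. Summation by parts and (14) yield
$$A\le M_{m'}^{\rm T}v_{m'}-\sum M_k^{\rm T}(v_k-v_{k-1})\le\frac\epsilon{12}(1+T)\le\frac\epsilon8+\frac A2 .$$
Thus $A\le\epsilon/4$, and (12) proves (13).

*The whole path.* Let $W=\max\{w_{k_0},\,4/\epsilon,\,2/((1-\bar c)\epsilon)\}$ and suppose $w_N>W$. Let $i\in[k_0,N)$ be the last index with $w_i\le W$. By (10), $w_{i+1}\le W+1/\epsilon$.

Divide $i+1,\dots,N$ into blocks. After a block that starts at $m$, the next starts at the first $k>m$ with $c_k<0$ or $\|x_k-x_m\|\ge R_0$. If $c_k<0$, then (10) gives
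$$w_k\le\bar c\,w_{k-1}+1/\epsilon\le w_{k-1}-1/\epsilon,$$
which cancels the increase (13) over the preceding block. Otherwise $w_k\le w_{k-1}+1/\epsilon$, and the path from $x_m$ to $x_k$ has length at least $R_0$. Adding these estimates,
$$w_N\le W+\frac5{4\epsilon}\Big(1+\frac1{R_0}\sum_{k<N}\ell_k\Big).\qquad□$$

**Lemma 4** *Under Assumption 1, each of the following implies Assumption 4:*

*(i) $f+\mu\|x\|^2$ is convex for some $0\le\mu<\delta_2$;*

*(ii) $f$ is $C^2$ in a neighbourhood of $\Omega$;*

*(iii) Assumption 2 holds with $L<4\delta_2$.*

*Under Assumption 4, if $r_k>0$ and $\ell_{k-1}\le R$, then*
$$\ell_{k-1}\le Kz_{k-1},\qquad K=1/(\delta_2-\mu).\tag{15}$$

*Proof*: Case (i) is the gradient inequality for convex functions. For the other cases, take $R$ so small that $[x,x']$ lies in the given neighbourhood. Let $\phi:[0,\ell]\to\mathbb R$ be the restriction of $f$ to this segment, parametrized by length. For any constant $\lambda$,
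$$\phi(\ell)-\phi(0)-\frac\ell2\big(\phi'(0)+\phi'(\ell)\big)=\int_0^\ell\Big(\frac\ell2-t\Big)(\phi''(t)-\lambda)\,dt\ge-\frac{\ell^2}4\|\phi''-\lambda\|_\infty .$$
Since $\phi'(\ell)>\phi'(0)$, it suffices to bound $\|\phi''-\lambda\|_\infty$ uniformly by a number below $4\delta_2$. In case (iii), take $\lambda=0$. In case (ii), take $\lambda=\phi''(0)$ and $R$ small.

Finally, Assumption 4 and (8) give
$$-\ell_{k-1}z_{k-1}-\mu\ell_{k-1}^2\le f(x_k)-f(x_{k-1})\le-\delta_2\ell_{k-1}^2,$$
which is (15). □

## GLOBAL CONVERGENCE PROPERTY

**Theorem 1** *Let $f\in C^1$ satisfy Assumption 1, and let $\kappa\in[0,1)$. Then Algorithm 1 satisfies (4). If Assumption 3 also holds, so does Algorithm 2.*

*Proof*: Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. Then $w_k\to\infty$ by Lemma 2(a). By Lemma 1 and $y_k\to0$, all sufficiently late steps other than (7) have $|c_k|\le1/2$.

For Algorithm 1, (10) gives $w_k\le w_{k-1}/2+1/\epsilon$ for large $k$. So $w_k$ is bounded, a contradiction. This use of small steps to obtain small coefficients follows Gilbert and Nocedal [7].

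For Algorithm 2, Lemma 3 applies with $\bar c=1/2$. Thus $w_k\le CD_k$ for $k\ge k_0$, where $D_k=1+\sum_{i<k}\ell_i$. By (9),
$$\frac{C\Delta}{\delta_1}\ge\sum_{k\ge k_0}\frac{\ell_k}{D_k}\ge\sum_{k\ge k_0}\log\frac{D_{k+1}}{D_k}.$$
Hence $D_k$ is bounded. So is $w_k$, again a contradiction. □

**Remark 2** The MFR method [5] takes step (7) at every iteration. The same proof gives (4) for it, with the line search (8), under Assumptions 1 and 3.

**Theorem 2** *Consider Algorithm 1 with $\kappa\in[0,1)$, under Assumption 1.*

*(a) If Assumption 4 holds, then $\lim_{k\to\infty}\|g_k\|=0$.*

*(b) If Assumptions 2 and 4 hold, in particular if $f\in C^2$, then*
$$\sum_{k\ge2}\|g_k\|^2\le\frac{2C_0^2\Delta}{\delta_2},\qquad C_0=\max\Big\{1,\ L,\ \frac{\max_\Omega\|g\|}R,\ \frac{1+LK}\sigma\Big\}.$$
*Hence at most $1+2C_0^2\Delta/(\delta_2\epsilon^2)$ iterates of the entire run have $\|g_k\|>\epsilon$.*

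*(c) If $f$ is real analytic, then $\sum\ell_k<\infty$ and $x_k$ converges to a stationary point.*

*Proof*: (a) Fix $\epsilon>0$, and suppose that $I=\{k:\|g_k\|\ge\epsilon\}$ is infinite. For all large $k\in I$ we have $\|y_k\|\le\epsilon/4$, $\ell_{k-1}\le R$ and, by Lemma 2(a), $w_k\ge2/\epsilon$. Lemma 1 then gives
$$w_k\le\tfrac14w_{k-1}+\tfrac12w_k,\qquad\text{that is,}\qquad z_{k-1}\le\tfrac12z_k .$$
Moreover $c_k\ne0$, since otherwise $w_k=1/\|g_k\|\le1/\epsilon$. So the step is of type (5), and (15) holds.

For large $N\in I$, let $m<N$ be the last index outside $I$. By Theorem 1, $m\to\infty$ as $N\to\infty$. Therefore
$$\|x_N-x_m\|\le K\sum_{k=m}^{N-1}z_k\le Kz_N\to0 .$$
As $\|g_m\|<\epsilon$, uniform continuity of $g$ on $\Omega$ gives $\limsup\|g_k\|\le\epsilon$. This also holds if $I$ is finite, and $\epsilon$ is arbitrary.

(b) By (9), it suffices to show that
$$\|g_k\|\le C_0\max\{\ell_{k-1},\ell_k\}\qquad(k\ge2).\tag{16}$$
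This is clear if $\ell_{k-1}>R$. It is also clear if $\|g_k\|<\|y_k\|$, because $\|y_k\|\le L\ell_{k-1}$.

In the remaining case $b_k\ge\|g_k\|^2$, so $\|d_k\|\ge\|g_k\|$. Either $c_k=0$, or $r_k>0$ and (15) gives
$$|c_k|w_{k-1}\le\frac{L\ell_{k-1}w_{k-1}}{\|g_k\|}\le\frac{LK}{\|g_k\|}.$$
By (10), $z_k\ge\|g_k\|/(1+LK)$. Lemma 2(b) now proves (16).

(c) We adapt the argument of Absil et al. [16]. The Łojasiewicz inequality states that each point $x^*$ has a neighbourhood on which $|f(x)-f(x^*)|^\vartheta\le c\|g(x)\|$, for some $\vartheta\in(0,1)$ and $c>0$. Let $h_k=f(x_k)-\lim_i f(x_i)>0$. Covering the compact set of accumulation points by finitely many such neighbourhoods, we obtain $h_k^\vartheta\le c\|g_k\|$ for large $k$, with fixed $c$ and $\vartheta$. By concavity, (8) and (16),
$$E_k:=h_k^{1-\vartheta}-h_{k+1}^{1-\vartheta}\ge\frac{(1-\vartheta)\delta_2\ell_k^2}{cC_0(\ell_{k-1}+\ell_k)} .$$
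Thus $\ell_k\le CE_k+(\ell_{k-1}+\ell_k)/4$ for a constant $C$. Summation gives $\sum\ell_k<\infty$, and the limit of $x_k$ is stationary by (a). □

If $\kappa>0$, a bound for the first small gradient holds without Assumption 4.

**Theorem 3** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with $\kappa\in(0,1)$. If $\|g_k\|\ge\epsilon>0$ for $1\le k\le N$, then*
$$N\le\frac\Delta{\delta_2\epsilon^2}\left(\frac{4L^2}{\kappa^2}+\frac1{\min\{\kappa,\sigma/2\}^2}\right).$$

*Proof*: Call $k\le N$ good if $\epsilon w_k\le2$, and bad otherwise. The index $1$ is good. For good $k$ we have $z_k\ge\epsilon/2$ and $\|d_k\|\ge\kappa\epsilon$. So $\ell_k\ge\epsilon\min\{\kappa,\sigma/2\}$ by Lemma 2(b), and (9) bounds the number of good indices by the second term.

Put $\lambda_k=2L\ell_{k-1}/(\kappa\epsilon)$. For bad $k$, Lemma 1 gives $w_k\le\frac12\lambda_kw_{k-1}+\frac12w_k$, so $w_k\le\lambda_kw_{k-1}$. A maximal run of consecutive bad indices follows a good index, so $\prod\lambda_k>1$ over the run. By the arithmetic-geometric mean inequality, the length of the run is at most $\sum\lambda_k^2$ over the run. By (9), the total of these sums is at most the first term. □

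The order $\epsilon^{-2}$ matches the dimension-free lower bound of Carmon et al. [17] for first-order methods on functions with Lipschitz gradient.

## COUNTEREXAMPLES

Both results below hold for all admissible parameters of Algorithm 2. Every step after the first is of type (7), so they apply to the MFR method as well. Such a step has $d_k=\|g_k\|^2u_k$, and $u_k$ is determined by
$$u_k-u_{k-1}\in\mathbb Rg_k,\qquad g_k^{\rm T}u_k=-1.\tag{17}$$
Thompson [18] gave earlier examples of non-convergence, including a spiral, for conjugate descent algorithms with exact line searches.

**Theorem 4** *There are a coercive $f\in C^1(\mathbb R^2)$ and a starting point for which Algorithm 2 converges to a non-stationary point. Thus Assumption 3 cannot be omitted from Theorem 1.*

*Proof*: We number the iterates from a large index $k_0$, and prescribe the run before defining $f$. Let
$$V_k=(-1)^kk^{-1/2},\qquad u_k=(k^{1/8}+k^{-1/8}V_k,\ V_k),\qquad e_k=u_k-u_{k-1}.$$
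Then
$$e_k=\big(2k^{-1/8}V_k+O(k^{-7/8}),\ 2V_k+O(k^{-3/2})\big),\qquad e_k^{\rm T}u_k=2V_k+O(k^{-3/4}).$$
Define $g_{k_0}=-u_{k_0}/\|u_{k_0}\|^2$ and $g_k=-e_k/(e_k^{\rm T}u_k)$ for $k>k_0$. Put $d_k=\|g_k\|^2u_k$. Then $d_{k_0}=-g_{k_0}$ and (17) holds. Moreover,
$$g_k\to(0,-1),\qquad r_k=-1-g_k^{\rm T}e_k\to-1,\qquad v_k\to(1,0),\qquad z_k\to0 .$$
In particular, $r_k<0$ for $k>k_0$.

Choose powers $\alpha_k$ of $\rho$ such that $\ell_k=\alpha_k\|d_k\|$ satisfies $\ell_{k+1}\le\ell_k/k$. Set
$$x_k=-\sum_{i\ge k}\alpha_id_i=-\ell_kv_k+O(\ell_k/k),\qquad f_k=\sum_{i\ge k}(\delta_1\ell_iz_i+\delta_2\ell_i^2)=o(\ell_k).$$
Write $x=(\xi,\zeta)$. The discs with centres $x_k$ and radii $\ell_k/4$ are disjoint and lie in $\xi<0$. With $\gamma=(1/\rho-1)/2$, every point $x_k+tv_k$ with $t\ge\ell_k/\rho$ satisfies
$$\xi\ge\gamma\ell_k,\qquad\zeta+f_k\le\eta_k\xi,$$
for some positive sequence $\eta_k\downarrow0$.

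Take a continuous nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi(\gamma\ell_k/2)=2\eta_k$. Put
$$F(x)=\|x\|^2-\zeta+\int_0^\xi\psi .$$
At the points just described the integral is at least $\eta_k\xi$, so $F>f_k$ there.

Let $\chi$ be smooth, equal to $1$ near $0$ and supported in $\|x\|<1/4$. Define
$$f(x)=F(x)+\sum_k\chi\Big(\frac{x-x_k}{\ell_k}\Big)\Big[f_k-F(x_k)+(g_k-\nabla F(x_k))^{\rm T}(x-x_k)\Big].$$
The $k$th summand is $o(\ell_k)$ and its gradient is $o(1)$, uniformly in $x$. Hence $f$ is $C^1$ and coercive, with $g(0)=(0,-1)$, $f(x_k)=f_k$ and $g(x_k)=g_k$. The step $\alpha_k$ satisfies (8) with equality, and all larger trial steps fail. So Algorithm 2 produces $x_k\to0$. □

**Theorem 5** *There are a coercive $f\in C^\infty(\mathbb R^3)$ and a starting point for which Algorithm 2 has $\limsup\|g_k\|\ge1$.*

*Proof*: By (17), the direction is unchanged while the slope of $f$ along it is constant, however large the rest of the gradient may be. We use this on the sides of a polygonal spiral.

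Let $J$ be large, and let $C$ denote constants independent of $j$ and $J$. Put
$$e_j=(\cos\tfrac{j\pi}4,\sin\tfrac{j\pi}4),\qquad\nu_j=e_j+2e_{j+2},\qquad W_j=8^{j/2},\qquad\tau_j=j^{-4}.$$
Then $W_{j+1}e_{j+1}=W_j(e_j+\nu_j)$, $\nu_j^{\rm T}e_j=1$ and $\|\nu_j\|^2=5$.

*The function.* Let $\Lambda_j$ be the line $e_{j+2}^{\rm T}x=-1-1/j$, and let $P_j=\Lambda_j\cap\Lambda_{j+1}$. The sides $S_j=[P_{j-1},P_j]$, $j\ge J$, have direction $e_j$ and wind onto a regular octagon. Their lengths tend to $2\tan(\pi/8)\in(1/2,1)$. Each $S_i$ with $i\ge j+2$ lies in the half-plane $e_{j+2}^{\rm T}x\ge-1-1/(j+8)$, so its distance from $S_j$ is at least $j^{-2}$.

Set $S_{J-1}=\{P_{J-1}\}$. We can therefore choose smooth functions $\chi_j\ge0$, $j\ge J-1$, with these properties:

- $\chi_j$ is supported within $j^{-3}$ of $S_j\cup S_{j+1}$, and its $m$th derivatives are $O(j^{3m})$;
- $\chi_j=1$ within $j^{-3}/4$ of $P_j$;
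- for $j\ge J$, within $j^{-3}/4$ of $S_j$ we have $\chi_{j-1}+\chi_j=1$, and all other $\chi_i$ vanish.

To obtain them, cut off across the spiral and pass from $\chi_{j-1}$ to $\chi_j$ on the middle third of $S_j$.

Fix $h\in C_c^\infty(\mathbb R^2)$ that vanishes near the vertices of the octagon and equals $1$ near the midpoint of one side. Fix a smooth coercive $H\ge0$ that vanishes on $\|x\|\le2$. Let $\phi$ be smooth, with $\phi(0)=0$, $-1\le\phi'\le-1/6$, $\phi'=-1$ on $(-\infty,0]$ and $\phi'=-1/6$ on $[1,\infty)$. For $(x,s)\in\mathbb R^2\times\mathbb R$, define
$$f(x,s)=\sum_{j\ge J-1}\chi_j(x)F_j(x)+H(x)+s\,h(x)+s^2,$$
where
$$F_{J-1}(x)=A_{J-1}-\frac{e_J^{\rm T}(x-P_{J-1})}{W_J},\qquad F_j(x)=A_j+\frac{\tau_j}{W_j}\,\phi\Big(\frac{\nu_j^{\rm T}(x-Q_j)}{\tau_j}\Big)\quad(j\ge J).$$
The points $Q_j$ and constants $A_j$ remain to be chosen.

*The run.* Start at $(P_{J-1},0)$, and identify the plane $s=0$ with $\mathbb R^2$. We proceed in stages $j=J,J+1,\dots$, and temporarily reject all trial steps longer than $\tau_j$ during stage $j$.

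Assume that stage $j$ starts within $10\tau_j$ of $P_{j-1}$, with $u_k=W_je_j$, on a line $L_j$ parallel to $\Lambda_j$ and within $2\tau_{j-1}$ of it. Assume also that $F_{j-1}$ has slope $-1/W_j$ along $L_j$ from that point onwards. These conditions hold for $j=J$.

Put $Q_j=L_j\cap\Lambda_{j+1}$, which is within $3\tau_{j-1}$ of $P_j$. Up to $Q_j$, the function $F_j$ also has slope $-1/W_j$ along $L_j$. Choose $A_j-A_{j-1}$ so that $F_j=F_{j-1}$ on this segment. Then $f$ has the same slope there. Hence $r_k=-1$ and $u_k=u_{k-1}$ at each new iterate on the segment.

Near $P_j$ we have $f=F_j+s^2$, so $g_k=\phi'\nu_j/W_j$. By induction $r_k<0$, and (17) gives
$$u_k=W_j(e_j+\lambda_k\nu_j),\qquad1+5\lambda_k=1/|\phi'|,\qquad0\le\lambda_k\le1 .$$
Throughout the stage, therefore, $\nu_j^{\rm T}v_k\ge1$ and $\|d_k\|\ge z_k\ge1/W_{j+1}$. Since the functions involved are smooth, the step lengths in this stage have a positive lower bound.

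So there is a first iterate with $\nu_j^{\rm T}(x_k-Q_j)\ge\tau_j$. It lies within $2\tau_j$ of $Q_j$ and has $u_k=W_{j+1}e_{j+1}$. From there $F_j$ has slope $-1/W_{j+1}$ in the direction $e_{j+1}$, so this iterate starts stage $j+1$ as required. All points evaluated during stage $j$ lie within $C\tau_j$ of $S_j$. Later choices, and a common shift of all the $A_j$, therefore do not affect that stage.

*Verification.* The construction gives $1/(2W_j)\le A_{j-1}-A_j\le1/W_j$. Shift the constants so that $A_j\to0$. Then $1/(2W_{j+1})\le A_j\le C/W_j$. The $m$th derivatives of $\chi_jF_j$ are $O(j^{4m}/W_j)$, so $f\in C^\infty$. It is also coercive.

The function $F_j$ decreases along $S_j\cup S_{j+1}$, and $F_j(Q_{j+1})=A_{j+1}$. Hence, on the support of $\chi_j$,
$$F_j\ge A_{j+1}-Cj^{-3}/W_j>0 .$$
Thus $f\ge0$ on the plane $s=0$, which contains every trial point. During stage $j$ the values at the iterates are at most $C/W_j<\delta_2\tau_j^2$. So (8) itself rejects every step longer than $\tau_j$, and the constructed run is that of Algorithm 2.

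The step lengths tend to zero, and the path crosses a neighbourhood on which $h=1$ in every turn of the spiral. Hence $\partial f/\partial s=1$ at infinitely many iterates. □

## CONCLUSIONS

With a bounded level set and a restart for non-descent directions, the convergence theorem of [1] extends to all $C^1$ functions for the spectral HS method. For the spectral HS-CD method it extends to local differences of differentiable convex functions, but not to all $C^1$ functions. On $C^2$ functions the HS method has square-summable gradients, whereas the gradients of the HS-CD method need not tend to zero even on a $C^\infty$ function. We have not determined whether Assumption 4 can be omitted from Theorem 2(a).
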